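# Beating the Slow Rate for Every Design: Determinantal Screening under a Gaussian Slab

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spike and slab regression model with a Gaussian slab when the design is arbitrary, apart from the scaling of its columns. With $k$ important variables and $n$ observations, exhaustive search has prediction risk $k/n$, up to logarithms. The best guarantee known for polynomial time methods is the slow rate $k/\sqrt n$ of the lasso. We give a polynomial time stochastic search with risk $k\,n^{-3/4+\eta}$, for any $\eta>0$, every design and every true model, when $\log p=n^{o(1)}$. The risk is averaged over the slab, and the bound also holds for arbitrary bounded coefficients after a Gaussian perturbation. In Gaussian designs with any covariance, $k^{4/3+\eta}$ observations then suffice for consistent prediction and valid prediction intervals, whereas worst case coefficients are believed to require about $k^2$. If logarithmically many traits share the true model, the search attains the optimal rate $k/n$ up to logarithms. The search draws batches of variables from determinantal point processes along a temperature schedule. The proofs bound the Fisher information that the selected variables reveal about the coefficients.

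## 1 Introduction

Association studies routinely record far more predictors than observations, and the predictors are often nearly collinear. Neighboring genetic markers may be almost identical, and one marker may be almost a linear combination of several others. The important variables then cannot be told apart from their substitutes. One can still ask for a small model that predicts nearly as well as the true one.

Statistically, collinearity is no obstacle to this goal. With $k$ important variables out of $p$, exhaustive search attains mean squared prediction error of order $\sigma^2k\log p/n$ for every design, which is optimal in general (Raskutti et al., 2011; Rigollet and Tsybakov, 2011). The lasso matches this under a restricted eigenvalue condition. Without one, its guarantee is the *slow rate* $\sigma\|\beta\|_1\sqrt{\log p/n}$. The factor $n^{-1/2}$ is unavoidable for the lasso (Foygel and Srebro, 2011; Dalalyan et al., 2017) and for local minima of a large class of penalized criteria (Zhang et al., 2017). Kelner et al. (2024) and Buhai et al. (2024) give low-degree evidence that no efficient method predicts well from substantially fewer than $k^2$ observations. Better guarantees are known for structured designs (Kelner et al., 2021, 2023, 2024).

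The Bayesian approach places a spike and slab prior on the coefficients (Mitchell and Beauchamp, 1988) and explores the model space by sampling or by stochastic search (Hans et al., 2007; Shin et al., 2018). Guarantees for these computations also restrict the design (Yang et al., 2016; Montanari and Wu, 2024; Kumar et al., 2025, 2026). Li, Dutta and Roy (2020) proposed SVEN, a search with embedded screening and a temperature schedule for the model with independent Gaussian slabs. They proved consistency of the posterior, but not of the search. In their maize data the search ended at different models in different runs. They also suggested extending it to the determinantal prior of Kojima and Komaki (2016).

Their model differs from the worst case in one respect: its coefficients are random. The known hard instances tune the coefficients to the design so that the important variables cancel each other. It is natural to ask whether the slab alone makes an efficient search more accurate, whatever the design. The closest result we know is that of Chandrasekaran et al. (2025). They allow every design, take the *support* to be uniformly random, and obtain error $\epsilon$ from a sample size polynomial in $k$, $\log p$, $1/\epsilon$ and the iterated logarithm of the condition number. Candès and Plan (2009) use random supports and signs, but require an incoherent design.

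In this work we show that the slab does help. For every design and every support, a polynomial time search improves the exponent of $n$ from $1/2$ to $3/4$. To our knowledge this is the first improvement on the slow rate that holds for all designs under this prior, in time whose exponent does not grow with $k$. It can also be read as a smoothed analysis, in the sense of Spielman and Teng (2004), in which only the coefficients are perturbed. The table gives the orders for a fixed slab variance, omitting arbitrarily small powers of $n$.

| Method | Polynomial time | Risk for every design | Sample size for consistency |
|---|---|---|---|
| Exhaustive search | no | $k\,n^{-1}$ | $k$ |
| Lasso (tight, by Proposition 1) | yes | $k\,n^{-1/2}$ | $k^2$ |
| Theorem 1 | yes | $k\,n^{-3/4}$ | $k^{4/3}$ |
| Theorem 2, with $O(\log n)$ traits | yes | $k\,n^{-1}$ | $k$ |

Several ingredients are borrowed. Repeated screening of residuals goes back to Fan and Lv (2008). The expected projection under a determinantal process is known (Deshpande et al., 2006; Dereziński and Mahoney, 2021). Our convex program is dual to the hyperbolic entropy penalty of Ghai et al. (2020). We integrate by parts as in Stein (1981) and in the van Trees inequality (Gill and Levit, 1995), and we control data reuse through information, in the spirit of Russo and Zou (2016). The new step is Lemma 4. It shows that a single quantity governs both how well an important variable is approximated and how much the search reveals about its coefficient.

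Section 2 describes the model, the search and the risk bounds. Section 3 treats prediction intervals, Section 4 gives a lower bound for the lasso, and Section 5 concludes. Computational details and all proofs are in the supplement, whose sections carry the prefix 'S'.

## 2 Variable selection with determinantal screening

### 2.1 The hierarchical model

#### 2.1.1 Model description

Let $X=(X_1,\dots,X_p)$ be an $n\times p$ design matrix with $n\ge2$ and $p\ge3$, and let

$$y=X\beta+\epsilon .$$

A model $\gamma$ is a subset of $\{1,\dots,p\}$, and $P_\gamma$ is the orthogonal projection onto the span of its columns. The true model is $t$, and $k=|t|\ge1$. In the model of Li et al. (2020), the columns are standardized, $\epsilon\sim\mathcal N(0,\sigma^2I)$, and the coefficients $\beta_j$, $j\in t$, are independent $\mathcal N(0,\sigma^2/\lambda)$. We omit the intercept, which does not affect the search when the columns are centered.

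#### 2.1.2 Conditions

**C1.** $\|X_i\|^2\le n$ for every $i$.

**C2.** The model $t$ is fixed and $\beta_j=0$ for $j\notin t$. The coefficients $\beta_j$, $j\in t$, are independent and Gaussian, with $\operatorname{Var}(\beta_j)\ge\sigma^2/\lambda$ and $\operatorname{E}\beta_j^2\le A^2\sigma^2/\lambda$ for some $A\ge1$.

**C3.** The error is independent of $\beta$, and $\operatorname{E}\exp(u^\top\epsilon)\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mathbb R^n$.

Condition C1 is the only assumption on the design. The centered slab satisfies C2 with $A=1$. So does any bounded coefficient vector after a Gaussian perturbation, with a larger $A$. The search uses $\sigma$ and $\lambda$, that is, an upper bound on the noise level and a lower bound on the slab variance. It does not use $k$ or $A$.

Define

$$\tau=\sqrt{n/\lambda},\qquad T_*=\sqrt{8\log(2p)},\qquad K=12\log(npA\tau).$$

Here $\tau$ is the size of a typical effect in standard errors. In this notation the slow rate for $\|X(\hat\beta-\beta)\|^2/\sigma^2$ is $Ak\tau\sqrt{\log p}$, and the optimal rate is $k\log p$. We assume throughout that $\tau\ge T_*$. Otherwise the slow rate is already of order at most $Ak\log p$.

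### 2.2 Searching the model space

#### 2.2.1 The screening stage

Put $Y=y/\sigma$ and $x_i=X_i/\sqrt n$. A *stage at temperature $T$* enlarges the current model $\gamma$ as follows.

1. Let $Q=I-P_\gamma$, $d_i(\gamma)=\|Qx_i\|$ and $a_i=Qx_i/d_i(\gamma)$. Set $a_i=0$ if $d_i(\gamma)=0$.

2. Find the minimizer $v\in\mathbb R^n$ of the strongly convex function
$$\Psi(v)=\tfrac12\|v\|^2+\frac1p\sum_{i=1}^p\cosh(a_i^\top v)-\frac{v^\top QY}{T}.\tag{1}$$

3. Let $z_i=a_i^\top v$ and $w_i=p^{-1}\cosh z_i$. Let $V$ have columns $\sqrt{w_i}\,a_i$, and put $H=I+VV^\top$. Draw $S\subseteq\{1,\dots,p\}$ with probability
$$\det(V_S^\top V_S)/\det H,\tag{2}$$
and replace $\gamma$ by $\gamma\cup S$.

The law (2) is the determinantal prior conditioned to contain $\gamma$, with data dependent weights. The selected columns are always linearly independent. Each stage runs in polynomial time (Section S1).

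The search starts from $\gamma_0=\emptyset$ and runs $m$ stages, all with the same response, at the temperatures

$$T_r=\sqrt{T_*\,T_{r-1}},\qquad r=1,\dots,m,\qquad T_0=\tau.\tag{3}$$

Write $\gamma_r$ for the model after stage $r$. The output is $\hat\gamma=\gamma_m$, with its least squares estimate $\hat\beta$.

#### 2.2.2 Risk bounds

Expectations are over $\beta$, $\epsilon$ and the draws of the search.

**Theorem 1.** *Under C1–C3, for every $m\ge1$,*

$$\operatorname{E}\|X(\hat\beta-\beta)\|^2\le 6\,K^{(m+3)/2}\,A\,k\,\sigma^2\,(n/\lambda)^{1/4+2^{-m}}.\tag{4}$$

*Moreover, $\operatorname{E}|\hat\gamma|\le2K^{(m+1)/2}Ak\,(n/\lambda)^{1/4}$, and every $j\in t$ satisfies*

$$\operatorname{E}\|(I-P_{\hat\gamma})X_j\|^2/n\le K^{m+1/2}\,(n/\lambda)^{-1/2+2^{-m-1}}.\tag{5}$$

*Proof.* See Section S3. ∎

Suppose that $\lambda$ and $A$ are fixed and $\log p=n^{o(1)}$. Given $\eta>0$, any fixed $m$ with $2^{-m}<\eta$ yields

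$$n^{-1}\operatorname{E}\|X(\hat\beta-\beta)\|^2=O\big(\sigma^2k\,n^{-3/4+\eta}\big),$$

uniformly over designs and true models. If instead $\lambda\asymp k$, so that the total signal variance is bounded, the rate is essentially $(k/n)^{3/4}$ in place of $(k/n)^{1/2}$.

**Remark 1.** The bound (5) is a substitute for sure screening that needs no identifiability. An important variable need not be selected, but its squared multiple correlation with the selected ones is $1-O_P(n^{-1/2+\eta})$ for standardized columns and fixed $\lambda$.

**Remark 2.** The exponent arises as follows, ignoring logarithms. Let $D$ be the expected squared distance of an important variable from the span of the current model. Let $J$ be the Fisher information about its standardized coefficient, from the prior and the past draws. A stage at temperature $T$ produces $D'\lesssim T\sqrt{DJ}$ and adds information at most $D'/T^2$. Hence $DJ$ stays of order $\tau^{-2}$, and $D'\lesssim T/\tau$. The stage selects about $k\tau\sqrt D/T$ variables, and (3) keeps this number at $k\sqrt\tau$.

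**Remark 3.** Here $\lambda$ describes the effects that generate the data. It is not the very small tuning value used in SVEN. The bound (4) is informative when $k(n/\lambda)^{1/4}$ is much smaller than $n$.

#### 2.2.3 Several traits

Association studies often measure several traits on the same individuals. Suppose that $R=\lceil\log_2\tau\rceil$ responses

$$y^{(\ell)}=X\beta^{(\ell)}+\epsilon^{(\ell)},\qquad \ell=1,\dots,R,$$

satisfy C1–C3 with the same true model $t$. Assume that the vectors $\beta^{(\ell)}$ are independent of each other and of all the errors. The errors may be dependent across traits.

Let $T_\dagger=\sqrt R\,T_*$. For $\ell=1,\dots,R$, run one stage with trait $\ell$ at temperature $2^{R-\ell}T_\dagger$. Then run one more stage with each trait at temperature $T_\dagger$. Let $\hat\beta^{(\ell)}$ be the least squares estimates on the final model $\hat\gamma$.

**Theorem 2.** *Under these assumptions, $\operatorname{E}|\hat\gamma|\le11K^3Ak$, and for every $\ell$,*

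$$\operatorname{E}\|X(\hat\beta^{(\ell)}-\beta^{(\ell)})\|^2\le24\,K^4A\,k\,\sigma^2 .$$

*Proof.* See Section S4. ∎

The number of traits does not depend on $k$. Earlier results on joint recovery that we know require conditions on the design (Eldar and Rauhut, 2010), or about $k$ responses when the design is essentially unrestricted (Davies and Eldar, 2012).

## 3 Prediction intervals

The selected model is small enough for Theorem 1 to extend to new observations.

**Corollary 1.** *Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, independent of $(\beta,\epsilon)$, where $\Sigma$ is any covariance matrix with diagonal entries at most one. Assume C2 and C3 with $\lambda$ and $A$ fixed. Suppose that $\log p=n^{o(1)}$ and $k\le n^{3/4-\eta}$ for some $\eta>0$. Run the search with $\lambda/2$ in place of $\lambda$, and with a fixed $m$ such that $2^{-m}<\eta/2$. Then*

$$\Delta:=(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)=O_P\big(\sigma^2k\,n^{-3/4+\eta/2}\big)=o_P(\sigma^2).$$

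*For a new observation $(x^*,y^*)$ with $\mathcal N(0,\sigma^2)$ error, the conditional coverage of the interval $x^{*\top}\hat\beta\pm z_{\alpha/2}\,\sigma$ converges in probability to $1-\alpha$.*

*Proof.* See Section S5. ∎

Thus the $k^2$ barrier suggested by Kelner et al. (2024) and Buhai et al. (2024) does not persist once bounded coefficients receive a Gaussian perturbation of constant variance.

## 4 Comparison with the lasso

One might hope that random coefficients also improve the lasso. The following construction, in the spirit of Foygel and Srebro (2011) and Dalalyan et al. (2017), shows that they do not. Let $\hat\beta_\Lambda$ be a lasso estimate with penalty $\Lambda$.

**Proposition 1.** *Let $k$ be even and $8\le\tau\le n/k$. There are a design with centered, standardized columns, $p\le k\tau$, and a model $t$ of size $k$ with the following property. Under the $\mathcal N(0,\sigma^2/\lambda)$ slab and $\mathcal N(0,\sigma^2I)$ errors,*

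$$\operatorname{E}\inf_{\Lambda\ge0}\|X(\hat\beta_\Lambda-\beta)\|^2\ge c\,k\,\sigma^2(n/\lambda)^{1/2},$$

*where $c>0$ is an absolute constant.*

*Proof.* See Section S6. ∎

For $\lambda=1$ and $k$ of order $\sqrt n$, the lasso is therefore inconsistent under every tuning rule. On the same designs, Theorem 1 gives risk $O(\sigma^2n^{-1/4+\eta})$ per observation.

## 5 Conclusion

The Gaussian slab is usually chosen for conjugacy. We have shown that its randomness is also a computational resource, which lets a polynomial time search beat the slow rate on every design.

For a single response we do not reach the optimal exponent $1$, and we have no lower bound showing that $3/4$ is the limit. Our argument stops at $3/4$ because the draws reveal the coefficients as quickly as they approximate the important variables. Theorem 2 shows that fresh coefficients remove this obstacle. The results concern risk averaged over the slab. They do not give posterior samples or the posterior mode. The powers of $K$ are large, so the improvement is asymptotic and requires $\log p$ to grow more slowly than a small power of $n$.

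## References

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Davies, M. E. and Eldar, Y. C. (2012). Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory* 58.

Dereziński, M. and Mahoney, M. W. (2021). Determinantal point processes in randomized numerical linear algebra. *Notices Amer. Math. Soc.* 68.

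Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2.

Eldar, Y. C. and Rauhut, H. (2010). Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inform. Theory* 56.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

Foygel, R. and Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for L1-regularized regression. Preprint.

Ghai, U., Hazan, E. and Singer, Y. (2020). Exponentiated gradient meets gradient descent. *ALT*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1.

Hans, C., Dobra, A. and West, M. (2007). Shotgun stochastic search for "large p" regression. *J. Amer. Statist. Assoc.* 102.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

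Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents. arXiv:2402.15409.

Kojima, M. and Komaki, F. (2016). Determinantal point process priors for Bayesian variable selection in linear regression. *Statist. Sinica* 26.

Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. *Found. Trends Mach. Learn.* 5.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures. arXiv:2609.08873.

Li, D., Dutta, S. and Roy, V. (2020). Model based screening embedded Bayesian variable selection for ultra-high dimensional settings. arXiv:2006.07561.

Mitchell, T. J. and Beauchamp, J. J. (1988). Bayesian variable selection in linear regression. *J. Amer. Statist. Assoc.* 83.

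Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Shin, M., Bhattacharya, A. and Johnson, V. E. (2018). Scalable Bayesian variable selection using nonlocal prior densities in ultrahigh-dimensional settings. *Statist. Sinica* 28.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

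Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11.

---

# Supplement

## S1 Computation

We count arithmetic operations and evaluations of elementary functions. Step 1 is linear algebra. Step 3 samples a determinantal process of rank at most $n$, which can be done in polynomial time (Kulesza and Taskar, 2012).

For step 2, the minimizer of (1) satisfies

$$v+\sum_{i=1}^p s_ia_i=QY/T,\qquad s_i=p^{-1}\sinh z_i,\tag{S1}$$

and the Hessian of $\Psi$ at $v$ is $H$. All our temperatures satisfy $T\ge T_*>1$. Taking the inner product of (S1) with $v$ gives $\|v\|\le\|Y\|$. Also $\Psi(v)\le\Psi(0)=1$ and $\frac12\|v\|^2-v^\top QY/T\ge-\frac12\|Y\|^2$, so

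$$\sum_iw_i\le1+\tfrac12\|Y\|^2.\tag{S2}$$

The Hessian is at least $I$ everywhere. By (S2), it is at most $e(2+\|Y\|^2)I$ within unit distance of $v$. The ellipsoid method therefore finds $v$ to accuracy $\delta$ in time polynomial in $n$, $p$ and $\log\{(2+\|Y\|)/\delta\}$.

For a search with $m$ stages, take $\delta=1/(nm)$. Each $\log w_i$ then changes by at most $\delta$, and each draw has at most $n$ elements. Each probability in (2) thus changes by a factor of at most $e^{2/m}$. All the bounds in Theorems 1 and 2 therefore hold for the approximate search with an extra factor $e^2$. Below we analyze the exact search.

## S2 Preliminary results

Put $\theta=\sqrt n\beta/\sigma$, $\xi=\epsilon/\sigma$ and $\mu=\sum_{j\in t}\theta_jx_j$, so that $Y=\mu+\xi$. With $M=A\tau$, we have $\operatorname{Var}(\theta_j)\ge\tau^2$ and $\operatorname{E}\theta_j^2\le M^2$ for $j\in t$. Define

$$\kappa=4\log(2p)=T_*^2/2,\qquad Z=\max_{F\subseteq\{1,\dots,p\}}\big(\|P_F\xi\|^2-\kappa|F|\big),\qquad B=1+\log\{p(2+\|Y\|^2)\}.$$

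Note that $Z\ge0$, $T_*^2\le K$ and $K>21$. We write $\operatorname{E}_S$ and $\operatorname{Var}_S$ for moments under (2), given the data and the current model.

**Lemma 1.** *For any real numbers $g_1,\dots,g_p$,*

$$\operatorname{E}_S(I-P_{\gamma\cup S})=QH^{-1}Q,\qquad \operatorname{E}_S|S|\le\sum_iw_i,\qquad \operatorname{Var}_S\Big(\sum_{i\in S}g_i\Big)\le\sum_iw_ig_i^2 .$$

*Proof.* We have $\sum_S\det(V_S^\top V_S)=\det(I+V^\top V)=\det H$. Let $\Pi_S$ be the projection onto the span of $V_S$. Apply this identity to $V$ with an extra column $u$, and subtract. This gives

$$\sum_S\det(V_S^\top V_S)\,\|(I-\Pi_S)u\|^2=\det(H+uu^\top)-\det H=\det H\cdot u^\top H^{-1}u .$$

Hence $\operatorname{E}_S(I-\Pi_S)=H^{-1}$. The first claim follows from $I-P_{\gamma\cup S}=Q(I-\Pi_S)Q$.

The law (2) is determinantal with marginal kernel $\Gamma=V^\top H^{-1}V$. That is, $P(F\subseteq S)=\det\Gamma_{FF}$ for every $F$ (Kulesza and Taskar, 2012, Theorem 2.2). Since $H\succeq I$, we have $\Gamma_{ii}\le w_i$, which proves the second claim. Finally,

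$$\operatorname{Var}_S\Big(\sum_{i\in S}g_i\Big)=\sum_ig_i^2\Gamma_{ii}-\sum_{i,l}g_ig_l\Gamma_{il}^2 .$$

The last sum is nonnegative by the Schur product theorem. ∎

**Lemma 2.** *We have $\operatorname{E}Z\le4$, and $|z_i|\le B-1$ at every stage. Moreover, every random variable $d\in[0,1]$ satisfies*

$$\operatorname{E}(d^2B^2)\le(K/2)^2\,(\operatorname{E}d^2+\tau^{-2}).$$

*Proof.* Let $g$ be an independent standard Gaussian vector. By C3,

$$\operatorname{E}e^{\|P_F\xi\|^2/4}=\operatorname{E}e^{g^\top P_F\xi/\sqrt2}\le\operatorname{E}e^{\|P_Fg\|^2/4}\le2^{|F|/2}.$$

Summing over $F$ gives $\operatorname{E}e^{Z/4}\le\{1+\sqrt2/(2p)\}^p\le e$. Jensen's inequality yields $\operatorname{E}Z\le4$.

By (S2), $e^{|z_i|}\le2pw_i\le p(2+\|Y\|^2)$, which is the second claim.

Let $L=K/12=\log(npM)$. Since $\operatorname{E}\|Y\|^2\le n+p^2M^2$, we have $\operatorname{E}e^B\le e\,np^3M^2\le e^{4L}$. The function $x^2e^{-x}$ decreases for $x\ge2$, so

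$$d^2B^2\le(6L)^2\big(d^2+e^{B-6L}\big).$$

Take expectations and use $e^{-2L}\le\tau^{-2}$. ∎

The next lemma holds for every realization of the data, so $\gamma$ may depend on the noise.

**Lemma 3.** *For a stage at temperature $T\ge T_*$ starting from $\gamma$, define*

$$W=2+\frac BT\sum_{j\in t}|\theta_j|\,d_j(\gamma)+\frac{Z+\kappa|\gamma|}{T^2}.$$

*Then $\operatorname{E}_S|S|\le W$ and $\operatorname{E}_S\|(I-P_{\gamma\cup S})\mu\|^2\le2T^2W$.*

*Proof.* We first split the noise. Choose $F$ to maximize $\|P_{\gamma\cup F}\xi\|^2-T^2|F|$, and write

$$Q\xi=\xi_1+\xi_2,\qquad \xi_1=(P_{\gamma\cup F}-P_\gamma)\xi,\qquad \xi_2=(I-P_{\gamma\cup F})\xi .$$

The vector $a_i$ has norm at most one and lies in the span of the columns in $\gamma\cup F\cup\{i\}$. Maximality of $F$ therefore gives

$$|a_i^\top\xi_2|\le\|(P_{\gamma\cup F\cup\{i\}}-P_{\gamma\cup F})\xi\|\le T\qquad\text{for all }i.$$

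Comparison with $F=\emptyset$ gives $\|\xi_1\|^2\ge T^2|F|\ge2\kappa|F|$. By the definition of $Z$, we also have $\|\xi_1\|^2\le Z+\kappa|\gamma|+\kappa|F|$. Hence

$$\|\xi_1\|^2\le2(Z+\kappa|\gamma|).$$

Let $c_j=\theta_jd_j(\gamma)/T$, so that $Q\mu/T=\sum_{j\in t}c_ja_j$. By (S1),

$$h:=\sum_{j\in t}c_ja_j-\sum_is_ia_i=v-(\xi_1+\xi_2)/T .$$

Thus $\|h\|^2=h^\top(v-\xi_2/T)-h^\top\xi_1/T$. Expand the first term using the left expression for $h$. Since $s_iz_i=|s_i||z_i|$, we get

$$\|h\|^2\le\sum_{j\in t}|c_j|(|z_j|+1)-\sum_i|s_i|(|z_i|-1)+\tfrac12\|h\|^2+\frac{\|\xi_1\|^2}{2T^2}.$$

On $[0,\infty)$ the function $\cosh x-(x-1)\sinh x$ is largest at $x=1$, where it is less than $2$. Therefore $\sum_i|s_i|(|z_i|-1)\ge\sum_iw_i-2$. Together with $|z_j|+1\le B$, this yields

$$\tfrac12\|h\|^2+\sum_iw_i\le W.\tag{S3}$$

The first claim now follows from Lemma 1.

For the second, put $u_i=s_i/\sqrt{w_i}$. Then $u_i^2\le w_i$ and $Q\mu/T=h+Vu$. The matrix $C=(I,\,V)$ satisfies $CC^\top=H$, so $C^\top H^{-1}C$ is a projection. By Lemma 1 and (S3),

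$$\operatorname{E}_S\|(I-P_{\gamma\cup S})\mu\|^2=T^2(h+Vu)^\top H^{-1}(h+Vu)\le T^2(\|h\|^2+\|u\|^2)\le2T^2W .\qquad∎$$

The last lemma is the only place where the randomness of the slab is essential. It applies to both of our searches. Stage $r$ has a deterministic temperature $T_r$ and uses a prescribed response. Let $\mathcal I_r$ be the set of earlier stages that used the same response.

**Lemma 4.** *Fix $j\in t$ and let $D_r=\operatorname{E}d_j(\gamma_r)^2$. For every $r\ge1$,*

$$D_r\le\frac K2\,T_r\,\big(D_{r-1}+\tau^{-2}\big)^{1/2}\Big(\tau^{-2}+\sum_{l\in\mathcal I_r}\frac{D_l}{T_l^2}\Big)^{1/2}.$$

*Proof.* Let $\theta$ be the coefficient vector of the response used at stage $r$. Let $\partial$ denote differentiation in $\theta_j$, holding fixed the other coefficients, all errors and all earlier draws. A subscript $l$ marks the quantities of stage $l$.

*Step 1: the derivative of the fit.* Let $l\in\mathcal I_r\cup\{r\}$. Once the earlier draws are fixed, $Q_l$ and the vectors $a_i$ of stage $l$ do not depend on $\theta$. By (S1) and the implicit function theorem, $v_l$ is smooth in $\theta$, with

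$$\partial v_l=H_l^{-1}Q_lx_j/T_l.$$

Put $q_l=x_j^\top Q_lH_l^{-1}Q_lx_j$. By Lemma 1, $\operatorname{E}q_l=D_l$.

*Step 2: the information in one draw.* Let $l\in\mathcal I_r$. The weights are positive, so the support of (2) does not depend on $\theta$. The score of the draw $S_l$ is

$$\zeta_l=\sum_{i\in S_l}g_i-\operatorname{E}_S\sum_{i\in S}g_i,\qquad g_i=\partial\log w_i=\tanh(z_i)\,a_i^\top\partial v_l .$$

Since $\|\partial v_l\|\le1$, this score is bounded. It has mean zero given the coefficients, the errors and the earlier draws. By Lemma 1, its conditional variance is at most

$$\sum_iw_i(a_i^\top\partial v_l)^2\le(\partial v_l)^\top H_l(\partial v_l)=q_l/T_l^2 .$$

Earlier stages that use other responses have score zero.

Let $f$ be the Gaussian density of $\theta_j$. The score of the joint law of $\theta_j$ and $(S_1,\dots,S_{r-1})$ is

$$U=\partial\log f(\theta_j)+\sum_{l\in\mathcal I_r}\zeta_l .$$

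The $\zeta_l$ are martingale differences given the coefficients and errors, so the terms of $U$ are orthogonal. Consequently,

$$\operatorname{E}U^2\le\tau^{-2}+\sum_{l\in\mathcal I_r}D_l/T_l^2.\tag{S4}$$

*Step 3: integration by parts.* Let $\varphi=x_j^\top Q_rv_r=d_j(\gamma_{r-1})\,z_j$, where $z_j$ belongs to stage $r$. By Step 1, $\partial\varphi=q_r/T_r$.

Fix the errors and the other coefficients. For each of the finitely many possible histories $(S_1,\dots,S_{r-1})$, let $\pi(\theta_j)$ be its probability. The function $\pi$ is bounded with bounded derivative, $\varphi$ is Lipschitz, and $f$ is Gaussian. Hence $\int\partial(\varphi\pi f)\,d\theta_j=0$. Summing over histories and averaging over the fixed variables gives $\operatorname{E}\partial\varphi=-\operatorname{E}(\varphi U)$. Therefore

$$D_r=T_r\operatorname{E}\partial\varphi\le T_r(\operatorname{E}\varphi^2)^{1/2}(\operatorname{E}U^2)^{1/2}.$$

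Now $|\varphi|\le d_j(\gamma_{r-1})B$, and the result follows from Lemma 2 and (S4). ∎

We record two consequences of Lemmas 2 and 3. Let $N_r=\operatorname{E}|\gamma_r|$, and let $W_r$ be the value of $W$ at stage $r$. Suppose that $\operatorname{E}d_j(\gamma_{r-1})^2\le\delta^2$ for all $j\in t$, where $\delta\ge1/\tau$. By the Cauchy–Schwarz inequality,

$$N_r\le N_{r-1}+\operatorname{E}W_r,\qquad \operatorname{E}W_r\le3+\frac{K\,kM\,\delta}{\sqrt2\,T_r}+\frac{\kappa N_{r-1}}{T_r^2}.\tag{S5}$$

Also, for any random model $\gamma$, orthogonality and the definition of $Z$ give

$$\operatorname{E}\|P_\gamma Y-\mu\|^2\le\operatorname{E}\|(I-P_\gamma)\mu\|^2+4+\kappa\operatorname{E}|\gamma|.\tag{S6}$$

## S3 Proof of Theorem 1

### S3.1 Approximation of the important variables

By (3) and $\tau\ge T_*$, the temperatures are nonincreasing and at least $T_*$. Fix $j\in t$ and put $J_r=\tau^{-2}+\sum_{l=1}^rD_l/T_l^2$. We claim that

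$$D_r\le\frac{K^rT_r}{\tau},\qquad J_r\le\frac{2K^r}{\tau T_r}.\tag{S7}$$

Both bounds hold for $r=0$, by C1 and $T_0=\tau$. Assume that they hold for $r-1$. Since $\tau^{-2}\le K^{r-1}T_{r-1}/\tau$, Lemma 4 gives

$$D_r\le\frac K2\,T_r\Big(\frac{2K^{r-1}T_{r-1}}{\tau}\Big)^{1/2}\Big(\frac{2K^{r-1}}{\tau T_{r-1}}\Big)^{1/2}=\frac{K^rT_r}{\tau}.$$

It follows that

$$J_r\le\frac{2K^{r-1}}{\tau T_{r-1}}+\frac{K^r}{\tau T_r}\le\frac{2K^r}{\tau T_r},$$

which proves (S7). Moreover,

$$T_m=T_*(\tau/T_*)^{2^{-m}}\le K^{1/2}\tau^{2^{-m}}.\tag{S8}$$

Combining (S7) and (S8) proves (5).

### S3.2 Model size

Define

$$G_r=K^{(r+1)/2}\,\frac{kM}{\sqrt{\tau T_*}}=K^{(r+1)/2}Ak\sqrt{\tau/T_*}.$$

Apply (S5) with $\delta^2=K^{r-1}T_{r-1}/\tau$. The schedule (3) gives $\sqrt{T_{r-1}}/T_r=T_*^{-1/2}$, and $\kappa/T_r^2\le1/2$. Hence

$$N_r\le N_{r-1}+\operatorname{E}W_r\le\tfrac32N_{r-1}+3+G_r .$$

For $r\ge1$ we have $G_r\ge K>21$ and $G_{r-1}=G_r/\sqrt K$. If $N_{r-1}\le2G_{r-1}$, the right side is at most $(3/\sqrt{21}+1/7+1)G_r\le2G_r$. Since $N_0=0$, induction gives

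$$N_r\le2G_r,\qquad \operatorname{E}W_r\le2G_r .$$

Finally $G_m\le K^{(m+1)/2}Ak\sqrt\tau$, which proves the bound on $\operatorname{E}|\hat\gamma|$.

### S3.3 Prediction risk

Apply Lemma 3 at stage $m$, and then (S6). Since $2\kappa\le T_m^2$ and $4\le T_m^2G_m$,

$$\sigma^{-2}\operatorname{E}\|X(\hat\beta-\beta)\|^2\le4T_m^2G_m+4+2\kappa G_m\le6T_m^2G_m .$$

By (S8), this is at most $6K^{(m+3)/2}Ak\,\tau^{1/2+2^{1-m}}$. Substituting $\tau^2=n/\lambda$ gives (4). ∎

## S4 Proof of Theorem 2

For $0\le r\le R$, put $T_r=2^{R-r}T_\dagger$ and $\delta_r=\frac32KT_r/\tau$. Then $\delta_0\ge1$, $\delta_r\ge1/\tau$ and $\delta_{r-1}=2\delta_r$.

Each of the first $R$ stages uses a new trait, so $\mathcal I_r$ is empty. If $D_{r-1}\le\delta_{r-1}^2$, Lemma 4 gives

$$D_r\le\frac{KT_r\,\delta_{r-1}}{\sqrt2\,\tau}=\frac{\sqrt2KT_r}{\tau}\,\delta_r\le\delta_r^2 .$$

Thus $D_r\le\delta_r^2$ for $r\le R$. The models are nested, so $D_r\le\delta_R^2$ for $r>R$.

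At each of the $2R$ stages, (S5) therefore applies with $\delta/T_r\le3K/\tau$ and $\kappa/T_r^2\le1/(2R)$. This gives

$$\operatorname{E}W_r\le3K^2Ak+N_{r-1}/(2R).$$

Iterating $N_r\le N_{r-1}+\operatorname{E}W_r$, we obtain

$$N_{2R}\le2R(e-1)\cdot3K^2Ak\le11RK^2Ak,\qquad \operatorname{E}W_r\le9K^2Ak .$$

Now fix a trait $\ell$ and apply Lemma 3 at stage $R+\ell$. Later stages only enlarge the model, so

$$\operatorname{E}\|(I-P_{\hat\gamma})\mu^{(\ell)}\|^2\le2T_\dagger^2\cdot9K^2Ak\le18RK^3Ak .$$

Since $\kappa\le K/2$, the other terms in (S6) add at most $6RK^3Ak$. Both claims follow from $R\le K$. ∎

## S5 Proof of Corollary 1

With probability at least $1-pe^{-n/7}$, all columns satisfy $\|X_i\|^2\le2n$. On this event, the design $X/\sqrt2$ and the coefficients $\sqrt2\beta$ satisfy C1–C3 with $\lambda/2$ in place of $\lambda$. The search is unchanged by this rescaling of the columns. Also $K=n^{o(1)}$, and $\tau\ge T_*$ for large $n$. Theorem 1 and Markov's inequality give

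$$n^{-1}\|X(\hat\beta-\beta)\|^2=O_P\big(\sigma^2kn^{-3/4+\eta/2}\big),\qquad |\hat\gamma\cup t|=o_P(n/\log p).$$

For $s\le n$, the smallest singular value of an $n\times s$ standard Gaussian matrix is below $\sqrt n-\sqrt s-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $s=\min\{p,\lfloor n/(64\log p)\rfloor\}$ and $x=\sqrt n/4$. Apply the bound to each set of $s$ columns, after whitening on the range of their covariance. By a union bound, with probability at least $1-e^{-n/64}$,

$$u^\top\Sigma u\le4\|Xu\|^2/n\qquad\text{for all $s$-sparse }u.$$

With probability tending to one, $\hat\beta-\beta$ is $s$-sparse. This proves the bound on $\Delta$.

Given $\beta$ and $\hat\beta$, the prediction error is $\mathcal N(0,\sigma^2+\Delta)$. The conditional coverage is therefore $2\Phi\big(z_{\alpha/2}/\sqrt{1+\Delta/\sigma^2}\big)-1$, which converges in probability to $1-\alpha$. ∎

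## S6 Proof of Proposition 1

We use the units of Section S2. Let $q=\lfloor\tau/8\rfloor$, so that $q\ge\tau/16$. The design has $k/2$ mutually orthogonal blocks. Each block is built from orthonormal vectors $e_1,e_2,u_1,\dots,u_q$ that are orthogonal to $1_n$. This is possible because $k(q+2)/2<n$. The normalized columns of a block are

$$e_1,\qquad e_2,\qquad (e_1\pm e_2\pm u_l)/\sqrt3\quad(1\le l\le q).$$

The true model consists of $e_1$ and $e_2$ from every block, and $p=k(1+2q)\le k\tau$.

The lasso separates over the blocks, so consider one of them. Write a fitted vector as $f_1e_1+f_2e_2+\sum_lg_lu_l$. By linear programming duality, the least $\ell_1$ norm of coefficients representing it is

$$\max\big\{|f_1|r_1+|f_2|r_2+\|g\|_1\rho:\ 0\le r_1,r_2\le1,\ \rho\ge0,\ r_1+r_2+\rho\le\sqrt3\big\}.$$

This is nondecreasing in $\|g\|_1$. If $\|g\|_1\le\min(|f_1|,|f_2|)$, the maximum is attained with $\rho=0$, because $\sqrt3<2$. The penalty then takes the same value as at $g=0$.

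Let $\xi'=(u_l^\top\xi)_{l\le q}$, and consider the event

$$\min(|\theta_1|,|\theta_2|)\ge\tau/2,\qquad q/4\le\|\xi'\|^2\le4q .$$

Its probability is bounded below by an absolute constant. On this event $\|\xi'\|_1\le2q\le\tau/4$. Let $(\hat f,\hat g)$ be the lasso fit for any penalty. There are two cases.

- If $\min(|\hat f_1|,|\hat f_2|)<\tau/4$, the squared error in the block is at least $\tau^2/16$.
- Otherwise, given $\hat f$, the choice $g=\xi'$ minimizes the penalty and uniquely minimizes the residual sum of squares. Hence $\hat g=\xi'$, and the squared error is at least $q/4\ge\tau/64$.

In both cases the error is at least $\tau/64$, simultaneously for all penalties. Summing over the blocks proves the proposition. ∎
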